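\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Optimal Oblivious Requesting in Decentralized F-RANs\\ with Two Radio Heads or Low Command Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information (AoI) in the fog radio access network of Chen, Li and Yang, where $M\ge2$ content users (CUs) reach $K$ content providers (CPs) through $N$ enhanced remote radio heads (eRRHs). We consider oblivious stationary randomized policies with total request rate $b$ and total command rate $r$. We first compute the average AoI of CUs exactly. For $N=2$ and all $M$ and $K$, we then determine all optimal policies. Requests for a CP are consolidated or split evenly according to an explicit threshold, and the rates solve one of $K+1$ strictly convex programs in at most two variables. For $K\ge2$ and $r<K$, equal rates across CPs are strictly suboptimal on an interval of values of $b$. This corrects the optimality theorem previously stated for $M=N=K=2$. For arbitrary $N$, we assume that $r/K$ is below a constant depending only on $M$. Every optimal policy then spreads the requests for each CP exactly evenly over a subset of the eRRHs. As $r/K\to0$, the size of this subset follows a square-root law: it is about $\min\{N,\sqrt{b/(2r)}\}$, and at least one.
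\end{abstract}

\section{Introduction}
Time-critical applications need content that is fresh when it arrives. A fog radio access network (F-RAN) serves them from caches near the users. A content user (CU) sends a request to an enhanced remote radio head (eRRH), which either returns its cached packet or commands a content provider (CP) to send a new one. Freshness is measured by the age of information (AoI) \cite{KYG}.

This paper asks how CUs should divide their requests in the decentralized model of Chen, Li and Yang \cite{CLY}. If all CUs use one eRRH, each quickly benefits from updates triggered by the others. If they spread out, simultaneous requests get separate chances to trigger an update. Three difficulties arise in balancing these effects.
\begin{itemize}
\item[(i)] A CU keeps only its freshest packet, so its age is a minimum of dependent ages.
\item[(ii)] The average AoI is in general neither convex nor concave in the division of requests, so symmetry does not locate its minimum.
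\item[(iii)] The budgets couple the CPs, and the optimized AoI of one CP is not convex in its rates.
\end{itemize}

\subsection{Related Work}
\subsubsection{AoI in Multi-hop Networks}
Yates \cite{Yates} computed version age in Poisson gossip networks by a recursion on the minimum age over sets of nodes. Theorem~\ref{thm:closed} adapts that idea to slotted time with simultaneous, dependent updates.

\subsubsection{AoI in Request-Driven Edge Networks}
Sang, Li and Ji \cite{Pull} studied requests replicated over several servers, and Hatami et al.\ \cite{Hatami} studied on-demand AoI at a cache-enabled edge node. Zhuang, Yang and Chen \cite{ZYC} treated the network of \cite{CLY} as a non-stationary bandit problem. Their guarantees concern regret and do not identify the optimal stationary policy.

\subsubsection{AoI in Cache Updating Systems}
Kaswan, Bastopcu and Ulukus \cite{KBU} showed, for parallel caches with independent Poisson updates, that merging two routes improves binary freshness. We also modify two routes at a time, although here merging can hurt. The square-root rule of \cite{YCYW} relates update rates to popularity and is distinct from the law proved below.

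The closest work is \cite{CLY}, which introduced the model and identified the switch from consolidating to splitting. For $M=N=K=2$, its Theorem~3 asserts that there is an optimal oblivious policy with equal rates for the two CPs, which consolidates both below an unspecified threshold and splits both above it. Its Proposition~6 asserts a larger-network version, again with equal rates and unspecified thresholds, and outlines a proof. The average AoI of CUs is bounded there but not computed. We use none of these results.

\subsection{Contributions}
We first obtain the exact average AoI of CUs under every oblivious stationary randomized policy (Theorem~\ref{thm:closed}).

For two eRRHs, any $M\ge2$ and any $K$, we solve the optimization problem (Theorem~\ref{thm:two}). For a single CP, the dichotomy proposed in \cite{CLY} holds for every $M$, and we give its threshold. Across CPs, the equal-rate assertion fails: near the threshold, an optimal policy consolidates some CPs and splits the others, at different rates.

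For any number of eRRHs and small $r/K$, we prove that every optimal policy is exactly uniform on a subset of the eRRHs for each CP, and we find the size of the subset asymptotically (Theorem~\ref{thm:large}). The required bound on $r/K$ is not explicit, but it does not depend on $N$, $K$ or $b$. The equal-rate assertion fails in this regime as well.

Section~\ref{sec:model} describes the model. Section~\ref{sec:osr} gives the closed form and treats two eRRHs, and Section~\ref{sec:large} treats larger networks. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:end} lists what remains open.

\section{System Model}\label{sec:model}
There are $M\ge2$ CUs, $N\ge2$ eRRHs and $K\ge1$ CPs. Time is slotted, and $[N]=\{1,\dots,N\}$. In each slot, a CU sends at most one request for each CP. We say that eRRH $n$ \emph{refreshes} CP $k$ in slot $t$ if it receives at least one request for CP $k$ and its command variable $\gamma_{nk}(t)\in\{0,1\}$ equals $1$.

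\subsection{Age of Information}
Let $g_{nk}(t)$ and $h_{ik}(t)$ be the ages of CP $k$ at eRRH $n$ and at CU $i$, both initially $1$. We have $g_{nk}(t+1)=1$ after a refresh and $g_{nk}(t+1)=g_{nk}(t)+1$ otherwise. At a CU,
\begin{equation}\label{eq:h}
h_{ik}(t+1)=\begin{cases}\min\{h_{ik}(t)+1,\ g_{nk}(t+1)\}&\text{if CU $i$ requests CP $k$ from eRRH $n$},\\ h_{ik}(t)+1&\text{if it does not request CP $k$.}\end{cases}
\end{equation}
These are the dynamics of \cite{CLY}. The average AoI of CUs is
\[
J_c=\lim_{T\to\infty}\frac1{TMK}\sum_{t=1}^T\sum_{i,k}\E[h_{ik}(t)].
\]

\subsection{Stationary Randomized Policies}
\begin{definition}[\cite{CLY}]
Under an oblivious stationary randomized (OSR) policy, each CU requests CP $k$ from eRRH $n$ with probability $b_k^{(n)}$, where $b_k=\sum_nb_k^{(n)}\le1$, and $\gamma_{nk}(t)$ is Bernoulli with mean $r_k$. For each CP, the choices of the CUs and the command variables are independent of one another and across slots.
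\end{definition}

\subsection{Optimization Problem}
Given $b,r\in(0,K]$, we minimize $J_c$ over OSR policies with $\sum_kb_k=b$ and $\sum_kr_k=r$. A policy has \emph{equal rates} if $(b_k,r_k)=(b/K,r/K)$ for all $k$.

When one CP is fixed, we drop the index $k$ and write
\begin{gather*}
x_n=b_k^{(n)},\quad s=b_k,\quad \bar s=1-s,\quad p=r_k,\quad q=1-p,\\
m=M-1,\quad a(z)=(1-z)^m,\quad \zeta(z)=1-(1-z)^M.
\end{gather*}
Let $F(\bx,p)$ be the average age of this CP at one CU, called the tagged CU. Then $J_c$ is the mean of $F$ over the CPs. Since $F=\infty$ when $ps=0$, we assume $ps>0$. We write $F_j(s,p)$ for the value of $F$ when $j$ entries of $\bx$ equal $s/j$ and the others vanish.

\section{Optimal OSR Policies}\label{sec:osr}
We first compute $J_c$ for arbitrary $M$, $N$ and $K$, and then minimize it for $N=2$.

\subsection{Closed Form of $J_c$}
For $S\subseteq[N]$, let $Y_S=\sum_{n\in S}\gamma_nx_n$, where the $\gamma_n$ are independent Bernoulli variables of mean $p$. Define
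\[
A_S=\E(1-Y_S)^m,\qquad \Delta_S=1-\E(1-Y_S)^M+A_S\sum_{n\notin S}x_n .
\]
\begin{theorem}\label{thm:closed}
We have $F(\bx,p)=V_\emptyset$, where, starting from $S=[N]$,
\begin{equation}\label{eq:rec}
V_S=\frac1{\Delta_S}\Big(1+qA_S\sum_{n\notin S}x_nV_{S\cup\{n\}}\Big).
\end{equation}
In particular, with $Z=2q\zeta(s/2)+p\zeta(s)$ and $D=qs/2+p\big(1-\bar s\,a(s/2)\big)$,
\begin{equation}\label{eq:F12}
F_1=\frac1s+\frac q{p\zeta(s)},\qquad F_2=\frac1s+\frac{q^2}{pZ}+\frac qD-\frac{q^2\zeta(s/2)}{ZD}.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:bounds}
Let $\Lambda$ be the probability that some eRRH refreshes in a given slot, and let $\bx$ have $j$ positive entries. For every $S$,
\begin{equation}\label{eq:bounds}
\frac1{Mps}\le\frac1\Lambda\le V_S\le\min\Big\{\frac1{ps},\ \frac{1+mpj}\Lambda\Big\}.
\end{equation}
If the positive entries are equal, then also $\Lambda F_j\ge1+mpj\,q^m(1-s/j)^m/(1+Mpj)$.
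\end{lemma}
\begin{proof}
Both statements are proved in Appendix~\ref{app:closed}.
\end{proof}
Since $F$ is continuous for $ps>0$ and $F\ge1/(Mps)$, optimal policies exist.

\subsection{Optimal OSR Strategy with Two eRRHs}
As in \cite{CLY}, we first divide the requests for one CP and then divide the budgets among the CPs. If $p=1$, then $F=1/s$ and the division is irrelevant. For $p<1$, define
\begin{equation}\label{eq:Phi}
\Phi(s,p)=p\sum_{i=0}^{m-1}\bar s^{\,m-i}(1-s/2)^i-q+\frac{q\big(q+p\,a(s/2)\big)}{p+2q\,\zeta(s/2)/\zeta(s)}.
\end{equation}

\begin{lemma}\label{lem:split}
Let $N=2$ and $0<p<1$. Then $\Phi(\cdot,p)$ has a unique zero $w_M(p)$ in $(0,1]$, and $w_M(p)<1$. For fixed $s$, the minimizers of $F(\cdot,p)$ are exactly
\begin{itemize}
\item[(i)] $(s,0)$ and $(0,s)$, if $s<w_M(p)$;
\item[(ii)] $(s/2,s/2)$, if $s>w_M(p)$;
\item[(iii)] these three points, if $s=w_M(p)$.
\end{itemize}
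Moreover, $\partial_s(F_2-F_1)<0$ at $s=w_M(p)$. For $M=2$,
\begin{equation}\label{eq:w2}
w_2(p)=\frac{1+5p-\sqrt{1+10p-7p^2}}{4p}.
\end{equation}
\end{lemma}
\begin{proof}
We write $F$ in two ways. For each uneven split, one of them shows that $F$ exceeds a weighted average of $F_1$ and $F_2$. The sign of $F_2-F_1$ is that of $\Phi$. See Appendix~\ref{app:split}.
\end{proof}

\begin{lemma}\label{lem:convex}
For every $M\ge2$, both $F_1$ and $F_2$ are jointly strictly convex on $(0,1]^2$.
\end{lemma}
\begin{proof}
For $F_2$, we bound the Hessian in terms of quantities whose ranges do not depend on $M$. See Appendix~\ref{app:convex}.
\end{proof}

For $0\le\ell\le K$, let
\begin{equation}\label{eq:G}
G_\ell=\min\Big\{\frac{K-\ell}KF_1(s_1,p_1)+\frac\ell KF_2(s_2,p_2):\ (K-\ell)(s_1,p_1)+\ell(s_2,p_2)=(b,r)\Big\},
\end{equation}
where the variables lie in $(0,1]$ and a pair with weight zero is omitted. By Lemma~\ref{lem:convex}, this is a strictly convex program with at most two free variables, so its solution is unique.

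\begin{theorem}\label{thm:two}
Let $N=2$, $M\ge2$, $K\ge1$ and $b,r\in(0,K]$.
\begin{itemize}
\item[(i)] The minimum of $J_c$ over OSR policies is $\min_\ell G_\ell$. Apart from the irrelevant division for CPs with $r_k=1$, the optimal policies are exactly the following. Choose a minimizing $\ell$ and the solution of \eqref{eq:G}. Consolidate $K-\ell$ CPs, each on one eRRH, at rates $(s_1,p_1)$. Split the other $\ell$ CPs evenly, at rates $(s_2,p_2)$.
\item[(ii)] In an optimal policy, a CP with $r_k<1$ is consolidated if $b_k<w_M(r_k)$ and split evenly if $b_k>w_M(r_k)$.
\item[(iii)] Let $K\ge2$ and $r<K$. For all $b$ in an open interval containing $Kw_M(r/K)$, no equal-rate policy is optimal, and every minimizing $\ell$ satisfies $0<\ell<K$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:split} gives (ii), and shows that each CP in an optimal policy is consolidated or evenly split. We count a CP with $r_k=1$ as consolidated. If two CPs of the same kind had different rate pairs, averaging the pairs would lower $J_c$ by Lemma~\ref{lem:convex}. Conversely, every feasible point of \eqref{eq:G} defines a feasible policy. This proves (i).

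For (iii), put $p=r/K$, $s=w_M(p)$ and $b=Ks$. The best equal-rate policy has $J_c=F_1(s,p)=F_2(s,p)$. Consolidate CP~1 at request rate $s-\tau$, and split CP~2 at request rate $s+\tau$. This changes $KJ_c$ by $\tau\,\partial_s(F_2-F_1)(s,p)+O(\tau^2)$, which is negative for small $\tau>0$. Fix such a $\tau$. By continuity, the same construction beats $\min\{F_1,F_2\}(b/K,p)$ for all nearby $b$. Finally, $\ell=0$ and $\ell=K$ give equal-rate policies.
\end{proof}

\begin{remark}
Part (iii) contradicts Lemma~2 and Theorem~3 of \cite{CLY} for every $r\in(0,2)$. The mixed case that is ruled out there does occur, because $\min\{F_1,F_2\}$ has a concave corner at the threshold.
\end{remark}
\begin{remark}
For fixed $p\in(0,1)$, we have $w_M(p)\sim2\ln M/M$ as $M\to\infty$. Indeed, the first term of \eqref{eq:Phi} equals $2p\bar s(a(s/2)-a(s))/s$. At $s=2c\ln M/M$, it tends to $\infty$ for $0<c<1$ and to $0$ for $c>1$, while the rest tends to $-q/(1+q)$.
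\end{remark}

\section{Larger Networks}\label{sec:large}
We now allow any $N$ and assume that the command rate per CP is small. This covers, for example, a fixed command budget shared by sufficiently many CPs.

\begin{lemma}\label{lem:uniform}
There is $p_1(M)>0$ such that the following holds for all $N$, all $s\in(0,1]$ and all $p\le p_1(M)$. If $\bx$ minimizes $F(\cdot,p)$ subject to $\sum_nx_n=s$, then its positive entries are equal. Their number $j$ satisfies $pj=O(\sqrt p)$, with a constant depending only on $M$.
\end{lemma}
\begin{proof}
Comparing two positive entries with their merger and with their even split shows that they are comparable and not too small. On that range, $F$ is strictly convex in their division. See Appendix~\ref{app:uniform}.
\end{proof}

\begin{lemma}\label{lem:size}
For $\varepsilon\in(0,1)$ there is $p_2(M,\varepsilon)\in(0,p_1(M)]$ such that, for $p\le p_2(M,\varepsilon)$, the number $j$ in Lemma~\ref{lem:uniform} satisfies $s/p\ge2(1-\varepsilon)j(j-1)$. If $j\le(1-\varepsilon)N$, then also $s/p\le2(1+\varepsilon)j(j+1)$.
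\end{lemma}
\begin{proof}
To first order, $MpsF_j-1$ equals $m(s/(2j)+pj)$. See Appendix~\ref{app:size}.
\end{proof}

\begin{theorem}\label{thm:large}
For $M\ge2$ and $\varepsilon\in(0,1)$ there is $p_0(M,\varepsilon)>0$ such that the following holds for all $N\ge2$, $K\ge1$, $b\in(0,K]$ and $0<r\le p_0K$.
\begin{itemize}
\item[(i)] Every optimal OSR policy divides the requests for each CP $k$ exactly evenly among some number $j_k$ of eRRHs. The ratios $Kb_k/b$ and $Kr_k/r$ lie in $[1-\varepsilon,1+\varepsilon]$.
\item[(ii)] We have $b/r\ge2(1-\varepsilon)j_k(j_k-1)$. If $j_k\le(1-\varepsilon)N$, then also $b/r\le2(1+\varepsilon)j_k(j_k+1)$.
\item[(iii)] If $K\ge2$, no equal-rate policy is optimal for $b$ in an open interval containing $Kw_M(r/K)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

The theorem has two consequences as $r/K\to0$ with $M$ fixed.
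\begin{itemize}
\item[(i)] For fixed $N$, the switch from $j$ to $j+1$ eRRHs occurs at $b\sim2j(j+1)r$, that is, near $4r,12r,24r,\dots$. These leading terms involve neither $M$ nor $K$.
\item[(ii)] If also $b/r\to\infty$, then $j_k\sim\min\{N,\sqrt{b/(2r)}\}$, uniformly in $N$. When $N$ is much larger than $\sqrt{b/r}$, each CP therefore leaves most eRRHs unused.
\end{itemize}

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the closed forms for $M=N=K=2$. In this case \eqref{eq:F12} becomes
\[
F_1=\frac1s+\frac q{ps(2-s)},\qquad F_2=\frac1{ps}\Big(1-q\,\frac{2-s-ps}{4-s-ps}\cdot\frac{1+p-ps}{1+2p-ps}\Big).
\]
Take $(b,r)=(1,1/2)$. Both policies of \cite[Theorem~3]{CLY} give $J_c=6$ exactly. A mixed policy gives
\[
J_c=\tfrac12\big(F_1(0.48,0.25)+F_2(0.52,0.25)\big)=\tfrac12(6.1951\ldots+5.7916\ldots)<5.994 .
\]
The gain is small, but it shows that no choice of threshold makes that theorem true.

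For $p=0.1,0.2,0.3$, the threshold \eqref{eq:w2} is $0.277,0.438,0.554$. The approximation $2/(3-p)$ suggested in \cite{CLY} gives $0.690,0.714,0.741$.

At $r=0.4$, the best equal-rate policy has $J_c=16.11$ for $b=0.4$ and $J_c=4.82$ for $b=1.6$, matching the simulations reported in \cite{CLY}. At $r=0.6$ we obtain $6.15$ for $b=0.8$ and $3.11$ for $b=1.8$. These differ from the values $3.54$ and $6.21$ printed there, which appear to be interchanged.

\section{Conclusions and Future Research}\label{sec:end}
We computed the average AoI of CUs under OSR policies and found all optimal OSR policies for two eRRHs. For any number of eRRHs at low command rates, we proved exact uniformity on a subset and a square-root law for its size.

Three questions remain. 1) We have not proved uniformity on a subset when $N\ge3$ and $r/K$ is not small. 2) We do not know whether the best $\ell$ in Theorem~\ref{thm:two} is monotone in $b$. 3) Non-oblivious policies are not treated here, since their commands depend on the ages and \eqref{eq:rec} no longer applies.

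\appendices

\section{Proofs of Theorem~\ref{thm:closed} and Lemma~\ref{lem:bounds}}\label{app:closed}
\noindent{\bf Step 1.} We derive the recursion. Let $H_S(t)$ be the minimum of the age at the tagged CU and the ages $g_n(t)$, $n\in S$. Put $S'=S\cup\{n\}$ if the tagged CU requests from $n$ in slot $t$, and $S'=S$ if it is idle. By \eqref{eq:h}, $H_S(t+1)=1$ if an eRRH in $S'$ refreshes, and $H_S(t+1)=H_{S'}(t)+1$ otherwise.

Given the command variables, the other $m$ CUs trigger no refresh in $S$ with probability $(1-Y_S)^m$. If the tagged CU requests from $n$, avoiding a refresh also requires $\gamma_n=0$. The current slot is independent of the past, so $\E H(t+1)=\one+P\,\E H(t)$, where
\begin{equation}\label{eq:P}
(Pf)_S=\bar sA_Sf_S+q\sum_nx_nA_{S\setminus\{n\}}f_{S\cup\{n\}} .
\end{equation}
The defect $\lambda_S=1-(P\one)_S$ is the probability of a refresh in $S'$. Hence $ps\le\lambda_S\le\Lambda\le Mps$. It follows that $\E H(t)\to V=(I-P)^{-1}\one$ and $1/\Lambda\le V_S\le1/(ps)$.

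No eRRH in $S$ refreshes with probability $\E(1-Y_S)^M$. Removing the cases in which the tagged CU requests outside $S$ gives $P_{SS}=1-\Delta_S$. This proves \eqref{eq:rec}, and \eqref{eq:F12} follows by substitution.

\noindent{\bf Step 2.} We prove the remaining bounds. View $P$ as a Markov chain on sets, killed at $S$ with probability $\lambda_S$. We have
\begin{equation}\label{eq:excess}
\Lambda V-\one=(I-P)^{-1}(\Lambda-\lambda_S)_S .
\end{equation}
A union bound gives $\Lambda-\lambda_S\le mp\sum_{n\notin S}x_n$. If $x_n>0$, the chain spends an expected time of at most $1/x_n$ in sets not containing $n$. Thus $\Lambda V_S-1\le mpj$.

Now let all positive entries equal $x=s/j$, and let $n\notin S$ be in the support. With probability at least $mx(1-x)^mpq^m$, exactly one CU requests from $n$, that CU is not the tagged one, and $n$ is the only eRRH that refreshes. These events are disjoint for different $n$, and each contributes to $\Lambda-\lambda_S$. Starting from $\emptyset$, the chain spends an expected time of at least $1/(x+\Lambda)$ in sets not containing $n$. Since $\Lambda\le Mpjx$, the lower bound on $\Lambda F_j$ follows from \eqref{eq:excess}. \qed

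\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
Write $\bx=(x,y)$ with $x+y=s$, and put $\sigma=s/2$ and $\beta=1-\sigma$. For $z\in[0,s]$, define
\begin{align*}
A(z)&=q+p\,a(z),& D(z)&=q(s-z)+p\big(1-\bar s\,a(z)\big),\\
d(z)&=\sum_{i=0}^{m-1}\bar s^{\,m-1-i}(1-z)^i,& e(z)&=q\sum_{i=1}^m(\bar s+z)^i+p\bar s\,d(z).
\end{align*}
Note that $(s-z)d(z)=a(z)-a(s)$. The refresh probability is
\[
\Lambda_x=p\zeta(s)+pq\,\delta_x,\qquad \delta_x=\zeta(x)+\zeta(y)-\zeta(s).
\]
Theorem~\ref{thm:closed} gives $V_{\{1\}}=(1+qyA(x)/\Lambda_x)/D(x)$ and $F=(1+qW(x))/s$, where $W(x)=xV_{\{1\}}+yV_{\{2\}}$. Direct expansion shows that
\[
D(x)=\Lambda_0+y\big(q-p\bar s\,d(x)\big)=\Lambda_x+qyA(x)-py\,e(x).
\]
These two identities yield
\begin{align}
\Lambda_0W(x)&=s+xy\sum_{z=x,y}\frac{p\bar s\,d(z)-q+qA(z)\Lambda_0/\Lambda_x}{D(z)},\label{eq:I}\\
\Lambda_xW(x)&=s+pxy\sum_{z=x,y}\frac{e(z)}{D(z)}.\label{eq:II}
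\end{align}
Fix $0<x<\sigma<y$. Since $\zeta$ is strictly concave, $\kappa=\delta_x/\delta_\sigma$ lies in $(0,1)$. Steps~1 and~2 prove that
\begin{equation}\label{eq:goal}
W(x)>\min\{W(0),W(\sigma)\}.
\end{equation}

\noindent{\bf Step 1.} Suppose that $D(x)\le D(y)$. The function $\psi(z)=p\bar s\,d(z)-q+qA(z)\Lambda_0/\Lambda_\sigma$ is convex and nonincreasing, and it is strictly smaller than the numerator in \eqref{eq:I}. The larger weight $1/D(x)$ falls on the larger value $\psi(x)$. Therefore
\[
\Lambda_0\big(W(x)-W(0)\big)>\psi(\sigma)\,xy\Big(\frac1{D(x)}+\frac1{D(y)}\Big),\qquad
\Lambda_0\big(W(\sigma)-W(0)\big)=\psi(\sigma)\frac{2\sigma^2}{D(\sigma)} .
\]
For \eqref{eq:goal}, it now suffices to show that the harmonic mean of $D(x)$ and $D(y)$ is at least $xyD(\sigma)/\sigma^2$.

The harmonic mean is homogeneous and superadditive, and $D(z)=q(s-z)+ps+p\bar s\,\eta(z)$ with $\eta=1-a$. We may therefore treat the three terms separately. The claim is an equality for $s-z$ and is clear for a constant. For $\eta$, write $x=\sigma(1-\xi)$ and $y=\sigma(1+\xi)$. Then
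\[
\frac1{\eta(\sigma(1\mp\xi))}=\sum_{i\ge0}(1-\sigma\pm\sigma\xi)^{mi}=\sum_{l\ge0}\pi_l(\pm\xi)^l,
\]
where $\pi_l$ is the expected number of visits to $l$ by a walk that starts at $0$ and has $\mathrm{Binomial}(m,\sigma)$ steps. The Markov property gives $\pi_l\le\pi_0=1/\eta(\sigma)$. Hence $1/\eta(x)+1/\eta(y)\le2\pi_0/(1-\xi^2)$, which is the claim because $1-\xi^2=xy/\sigma^2$.

\noindent{\bf Step 2.} Suppose that $D(x)>D(y)$. With $u_i=(1-x)^i-(1-y)^i$, this says that $p\bar s\,u_m<q(y-x)$.

We first show that $e(y)\ge e(x)$. Expanding about $\beta$ gives $u_{i+1}\ge\beta u_i$ and $u_i\ge i\beta^{i-1}(y-x)$. Thus
\[
e(y)-e(x)=q\sum_{i=1}^mu_i-p\bar s\sum_{l=1}^{m-1}\bar s^{\,l-1}u_{m-l}
\ge q(y-x)\Big(\sum_{i=1}^mi\beta^{i-1}-\sum_{l=1}^{m-1}\bar s^{\,l-1}\beta^{-l}\Big).
\]
Since $\beta\ge1/2$, the term $l=1$ is at most $1+2\beta$, the sum of the terms $i=1,2$. Also $\bar s=2\beta-1\le\min\{\beta^2,3\beta^4\}$. A term with $l\ge2$ is therefore at most $3\beta^l$, which is at most the term $i=l+1$. So $e(y)\ge e(x)$.

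Hence $e$ and $1/D$ are ordered alike at $x$ and $y$. As $D$ is concave and $D(x)\ne D(y)$,
\begin{equation}\label{eq:cheb}
\sum_{z=x,y}\frac{e(z)}{D(z)}\ge\frac{e(x)+e(y)}2\Big(\frac1{D(x)}+\frac1{D(y)}\Big)>\frac{e(x)+e(y)}{D(\sigma)}.
\end{equation}

Next, let $C_i=\big((1-x)^i+(1-y)^i\big)/(2\beta^i)$, which is nondecreasing in $i$ by the binomial theorem. Using $\delta_x=\sum_{z=x,y}z\,(\zeta(z)/z-\zeta(s)/s)$ and $\zeta(z)/z=\sum_{i=0}^m(1-z)^i$, we obtain
\[
\frac{\delta_x}{2xy}=\sum_{i=0}^m\omega_i\beta^iC_i,\qquad \frac{e(x)+e(y)}2=\sum_{i=0}^m\alpha_i\beta^iC_i,
\]
where $\omega_i=(1-\bar s^{\,m-i})/s$ and $\alpha_i=q1_{\{i\ge1\}}+p\bar s^{\,m-i}$ for $i<m$, while $\omega_m=0$ and $\alpha_m=q$. For $i<l$ we have $\alpha_l\omega_i\ge\alpha_i\omega_l$. Consequently $\sum_{i<l}\beta^{i+l}(\alpha_l\omega_i-\alpha_i\omega_l)(C_l-C_i)\ge0$, which rearranges to
\[
\frac{e(x)+e(y)}{2e(\sigma)}\ge\frac{\delta_x/(xy)}{\delta_\sigma/\sigma^2}=\frac{\kappa\sigma^2}{xy}.
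\]
Together with \eqref{eq:II} and \eqref{eq:cheb}, this gives
\[
\Lambda_xW(x)>(1-\kappa)\Lambda_0W(0)+\kappa\Lambda_\sigma W(\sigma).
\]
Since $\Lambda_x=(1-\kappa)\Lambda_0+\kappa\Lambda_\sigma$, inequality \eqref{eq:goal} follows.

\noindent{\bf Step 3.} We locate the threshold. We have $\psi(\sigma)=\Phi(s,p)$, so \eqref{eq:I} gives
\[
F_2-F_1=\frac{qs}{2\Lambda_0D(\sigma)}\,\Phi(s,p).
\]
The function
\begin{equation}\label{eq:elast}
z\zeta'(z)/\zeta(z)=M\Big/\sum_{i=0}^m(1-z)^{-i}
\end{equation}
is decreasing, so $\zeta(s/2)/\zeta(s)$ increases from its limit $1/2$ at $s=0$. In \eqref{eq:Phi}, the first term is nonincreasing in $s$, the last numerator has a negative derivative, and the last denominator is nondecreasing and at least $1$. Hence $\partial_s\Phi<0$. Also $\Phi(0+,p)=mp>0$ and $\Phi(1,p)<0$. This proves (i)--(iii) and the claim about the derivative. For $M=2$,
\[
\Phi(s,p)=\frac{2ps^2-(1+5p)s+4p}{4-(1+p)s},
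\]
which gives \eqref{eq:w2}. \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
We have $F_1=\sum_{i\ge0,\ M\nmid i}\bar s^{\,i}+1/(p\zeta(s))$. The series is convex, and the last term is the exponential of the strictly convex function $-\ln p-\ln\zeta(s)$. This settles $F_1$.

On the edge $p=1$, $F_2=1/s$ is strictly convex. It therefore suffices to show that the Hessian of $F_2$ is positive definite for $p<1$. Let $\zeta_1=\zeta(s/2)$, $\zeta_2=\zeta(s)$ and $E=1-\bar s\,a(s/2)$, so that $Z=2q\zeta_1+p\zeta_2$ and $D=qs/2+pE$. Since $\zeta$ and $1-a$ are increasing, concave and zero at $0$,
\begin{equation}\label{eq:order}
\zeta_1\le E\le\zeta_2\le2\zeta_1,\qquad s\le E,\qquad s\zeta_2\le s(2E-s)\le E^2 .
\end{equation}
Each of $\zeta_1,\zeta_2,E,Z,D$ is increasing and concave in $s$ and vanishes at $s=0$. Their elasticities $s\,\partial_s\ln(\cdot)$, denoted $\epsilon_1,\epsilon_2,\epsilon_E,\epsilon_Z,\epsilon_D$, therefore lie in $[0,1]$. By \eqref{eq:elast}, $\chi=\epsilon_1-\epsilon_2\in[0,1]$. Put $u=p\zeta_2/Z$ and $v=pE/D$. Then
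\begin{equation}\label{eq:uv}
\epsilon_Z=(1-u)\epsilon_1+u\epsilon_2,\qquad \epsilon_D=1-v+v\epsilon_E,\qquad \frac{1-u}{1+u}\le q\le1-u,
\end{equation}
and
\begin{equation}\label{eq:Fp}
F_2=\frac1s+\frac{q^2}{pZ}+\frac{1+u}2\cdot\frac qD,\qquad
-p\,\partial_pF_2=\frac{q(1+u)}{pZ}+\frac{(1+u)v-u(1-u)}{2D}.
\end{equation}
We bound the scaled Hessian entries
\[
(H_{11},H_{22},H_{12})=pZ\,\big(s^2\partial_s^2F_2,\ p^2\partial_p^2F_2,\ sp\,\partial_s\partial_pF_2\big).
\]

\noindent{\bf Step 1.} We bound $H_{11}$. In \eqref{eq:F12}, regard $F_2-1/s$ as a function of $\zeta_1$, $Z$ and $D$. Its three partial derivatives are nonpositive, because $D\ge p\zeta_1$ and $Z\ge q\zeta_1$. The chain-rule terms containing second derivatives of these three concave functions are thus nonnegative. Dropping them leaves
\[
s^2\partial_s^2F_2\ge\frac2s+\frac{2q^2\epsilon_Z^2}{pZ}+\frac{2q\epsilon_D^2}D-\frac{2q^2\zeta_1}{ZD}\Big(\epsilon_D^2+(\epsilon_Z-\epsilon_1)(\epsilon_Z+\epsilon_D)\Big).
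\]
As $\epsilon_Z\le\epsilon_1$, we get $H_{11}\ge2p\tau+2q^2\epsilon_Z^2$, where $\tau=Z/s$. Moreover,
\[
\zeta'(z)=M(1-z)^m\le2\sum_{i=1}^m(1-z)^i=2\big(\zeta(z)/z-1\big).
\]
So $\partial_sZ\le2(\tau-1)$, and $\epsilon_Z\le2(\tau-1)/\tau\le\tau/2$. Since $2p+q^2\ge1$,
\begin{equation}\label{eq:H11}
H_{11}\ge2\max\{p\tau,\ \epsilon_Z^2\}.
\end{equation}

\noindent{\bf Step 2.} We bound $H_{22}$. The term $q^2/(pZ)$ in \eqref{eq:Fp} contributes exactly $2q(1+u)+2u^2$. For the last term of $F_2$, we use
\[
\partial_p\frac qD=-\frac E{D^2},\quad \partial_p^2\frac qD=\frac{E(2E-s)}{D^3}\ge\frac{E^2}{D^3},\quad \partial_pu=\frac{2\zeta_1\zeta_2}{Z^2},\quad \partial_p^2u\ge0 .
\]
Since $(1+u)Z/2=q\zeta_1+p\zeta_2\ge\zeta_1$, this term contributes at least $(\zeta_1/E)\,v^2(v-2u)\ge-u^2$. Hence
\begin{equation}\label{eq:H22}
H_{22}\ge2q(1+u)+u^2 .
\end{equation}

\noindent{\bf Step 3.} We bound $H_{12}$. We have $s\,\partial_su=-u(1-u)\chi$ and $s\,\partial_sv=v(\epsilon_E-\epsilon_D)$. Differentiating \eqref{eq:Fp} gives
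\begin{align*}
H_{12}&=q\big((1+u)\epsilon_Z+u(1-u)\chi\big)+\frac{pZ}{2D}\,\Xi,\\
\Xi&=(1+u)v(2\epsilon_D-\epsilon_E)+u(1-u)\big(\chi(v-1+2u)-\epsilon_D\big).
\end{align*}
The first term of $H_{12}$ lies in $[0,q(1+2u)\epsilon_Z]$, because $(1-u)\chi\le\epsilon_Z$.

Since $\epsilon_D\ge\epsilon_E$ and $-1\le\chi(v-1+2u)\le2u$, we have $\Xi\ge-1/2$. For an upper bound, replace $\chi(v-1+2u)$ by $2u$. The result is affine in $\epsilon_E$, so we evaluate it at $\epsilon_E=1$ and $\epsilon_E=0$. Using $u(1-u)(2u-1)<0.1$, we find
\[
|\Xi|\le\max\{(1+u)v+0.1,\ \tfrac12+u\}.
\]
By \eqref{eq:order}, $psZ\le D^2\big(4v(1-v)+v^2\big)$. Thus $pZ/(2D)\le\rho\sqrt{p\tau}$, where $\rho=\frac12\sqrt{v(4-3v)}$ satisfies $\rho<0.58$ and $\rho v\le1/2$. It follows that $\rho|\Xi|\le0.56+u/2$. By \eqref{eq:H11},
\[
|H_{12}|\le L\sqrt{H_{11}/2},\qquad L=q(1+2u)+0.56+u/2 .
\]

\noindent{\bf Step 4.} By \eqref{eq:H22}, it remains to check that $L^2<4q(1+u)+2u^2$. The right side minus the left is concave in $q$, so we check the two endpoints in \eqref{eq:uv}.
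\begin{itemize}
\item At $q=1-u$, we have $L=1.56+1.5u-2u^2<2-0.6u^2\le\sqrt{4-2u^2}$, because $1.4u^2-1.5u+0.44>0$.
\item At $q=(1-u)/(1+u)$, we have $L\le1.81-u/2$, and $4-4u+2u^2-(1.81-u/2)^2=1.75u^2-2.19u+0.7239>0$.
\end{itemize}
Both quadratics are positive because their discriminants are negative. Hence $H_{12}^2<H_{11}H_{22}$. \qed

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
Put $\lambda=ps$. All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $M$, and $p$ is small in terms of $M$. Inequalities between vectors or matrices are entrywise. We use the maximum norm and its operator norm.

If $j=1$, there is nothing to prove. Otherwise, take any two positive entries of the minimizer and label them $1$ and $2$. Let $c$ be their sum. We vary them as $x$ and $y=c-x$, keeping the other entries fixed.

\noindent{\bf Step 1.} We isolate the pair. Vectors are indexed by $T\subseteq[N]\setminus\{1,2\}$. Define $\alpha_T(z)=\E(1-Y_T-z)^m$, $\cA(z)=\mathrm{diag}(\alpha_T(z))$, and
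\begin{align*}
(\cQ(z)f)_T&=\bar s\,\alpha_T(z)f_T+q\sum_{n\ge3}x_n\alpha_{T\setminus\{n\}}(z)f_{T\cup\{n\}},\\
P_1(x)&=q\cQ(0)+p\cQ(x)+qx\cA(0),\\
\Gamma(x)&=\cQ(0)-\cQ(x)-\cQ(y)+\cQ(c)+x\big(\cA(0)-\cA(y)\big)+y\big(\cA(0)-\cA(x)\big),\\
y\,\cB(x)&=q\big(\cQ(0)-\cQ(y)\big)+p\big(\cQ(x)-\cQ(c)\big)+qx\big(\cA(0)-\cA(y)\big).
\end{align*}
The matrices $P_1$, $\Gamma$ and $\cB$ are polynomials in $x$. Let $V^0,V^1,V^2,V^{12}$ have entries $V_T$, $V_{T\cup\{1\}}$, $V_{T\cup\{2\}}$ and $V_{T\cup\{1,2\}}$. Conditioning on $\gamma_1,\gamma_2$ in \eqref{eq:P} gives
\begin{align*}
V^0&=\one+\cQ(0)V^0+q\cA(0)(xV^1+yV^2),\\
V^1&=\one+P_1(x)V^1+qy\big(q\cA(0)+p\cA(x)\big)V^{12},\\
V^{12}&=\one+\big(P_1(c)-pq\Gamma(x)\big)V^{12},
\end{align*}
and the symmetric equation for $V^2$. By the first equation,
\begin{equation}\label{eq:nu}
F=\text{const}+\nu\cdot W(x),\qquad W(x)=(xV^1+yV^2)/c,
\end{equation}
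where $\nu\ge0$ is nonzero and independent of $x$.

Let $R(x)=(I-P_1(x))^{-1}$ and $G(x)=(I-P_1(c)+pq\Gamma(x))^{-1}$, and let $U=W(0)=V^{12}(0)$. Subtracting the equations yields
\begin{equation}\label{eq:decomp}
U-V^{12}=pq\,G\Gamma U,\qquad W=V^{12}+\cE,\qquad \cE=\frac{pxy}c\big(R(x)\cB(x)+R(y)\cB(y)\big)V^{12}.
\end{equation}

\noindent{\bf Step 2.} We estimate these terms. Since $0\le Y_T\le1-c$, each $\alpha_T$ is nonincreasing and convex on $[0,c]$. Since $\E Y_T\le\lambda$, the polynomial $\alpha_T$ and its derivatives differ from those of $a$ by $O(\lambda)$ on the complex disc $|z|\le2$. The weights in each row of $\cQ$ sum to $1-c-p(s-c)$. Hence, for complex $x$ with $|x|,|y|\le c$,
\begin{equation}\label{eq:est}
\begin{gathered}
\|\cB(x)\|=O(1),\qquad \cB(x)\one=m\one+O(c+p),\qquad \|\Gamma'(x)\|=O(c),\\
(I-P_1(x))\one=y\one+O(\lambda),\qquad \|P_1(x)\|\le1-c+|x|+O(pc).
\end{gathered}
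\end{equation}
The bound on $\Gamma'$ uses $\Gamma'(c/2)=0$ and $\|\Gamma''\|=O(1)$.

For real $x\in(0,c)$, we have $\cB(x)\ge0$ and
\[
-\Gamma''(x)=\cQ''(x)+\cQ''(y)+x\cA''(y)+y\cA''(x)-2\cA'(x)-2\cA'(y)\ge0 .
\]
As $\min\{x,y\}\le1/2$, the row sums of $-\Gamma''$ are $\asymp1$. Since $\Gamma(0)=\Gamma(c)=0$, it follows that $\Gamma\ge0$, with row sums $\asymp xy$.

A row sum of $I-P_1(x)$ is the probability that the chain is killed or the tagged CU requests from eRRH~$2$. It lies in $[y,y+M\lambda]$, so $R(x)\one$ lies between $1/(y+M\lambda)$ and $1/y$. By \eqref{eq:bounds}, $U$ and $G\one=V^{12}$ are both $\asymp1/\lambda$. So, for $0<x\le y$ and a small constant $c_0$, \eqref{eq:decomp} gives
\begin{equation}\label{eq:sizes}
U-V^{12}\asymp\frac{pxy}{\lambda^2},\qquad 0\le\cE\lesssim\frac p\lambda,\qquad \cE\gtrsim\frac{px}{\lambda(x+\lambda)}\ \text{ if }c\le c_0 .
\end{equation}

\noindent{\bf Step 3.} We locate the optimal pair $x\le y$. By \eqref{eq:nu}, some entry of $W(x)$ is at most the same entry of $W(0)$. If $c\le c_0$, then \eqref{eq:sizes} gives $\lambda\lesssim xy+\lambda y$. After decreasing $c_0$, this yields $xy\gtrsim\lambda$.

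Comparing with $W(c/2)$ in the same way gives $c^2\lesssim xy+\lambda$. If $c>c_0$, this forces $xy\gtrsim1$, because $\lambda\le p$ is small. In both cases, $xy\gtrsim\lambda$ and $xy\gtrsim c^2$. Thus, for a constant $\theta\in(0,1/2)$,
\[
x,y\ge\theta c,\qquad c\gtrsim\sqrt\lambda .
\]
The pair was arbitrary, so every positive entry is $\gtrsim\sqrt\lambda$. Therefore
\begin{equation}\label{eq:small}
p\le pj\lesssim\frac{ps}{\sqrt\lambda}=\sqrt\lambda\lesssim c,\qquad \frac\lambda c\lesssim\sqrt\lambda\lesssim c .
\end{equation}
In particular, $pj=O(\sqrt p)$.

\noindent{\bf Step 4.} We show that $W''(x_0)>0$ for every $x_0\in[\theta c,(1-\theta)c]$. Differentiating $V^{12}=G\one$ twice gives
\[
(V^{12})''=pq\,G(-\Gamma'')V^{12}+2p^2q^2\,G\Gamma'G\Gamma'V^{12}.
\]
Each entry of $\Gamma$ is concave and symmetric about $c/2$, so the entries of $\Gamma'(x_0)$ share one sign. The second term is thus nonnegative, and $(V^{12})''(x_0)\gtrsim p/\lambda^2$.

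To bound $\cE''$, take complex $x$ with $|x-x_0|\le\theta'c$, where $\theta'\le\theta/2$ is a small constant. Then $|x|,|y|\le(1-\theta/2)c$. By \eqref{eq:est}, $\|P_1(x)\|\le1-\theta c/4$. So $R(x)$ is analytic on this disc, and
\[
\|yR(x)\|=O(1),\qquad yR(x)\one=\one+O(\lambda/c).
\]
The same holds with $x$ and $y$ exchanged. Next, $\|pq(\Gamma(x)-\Gamma(x_0))\|=O(\theta'pc^2)=O(\theta'\lambda c)$ and $\|G(x_0)\|\le1/\lambda$. For small $\theta'$, a Neumann series shows that $V^{12}$ is analytic on the disc and that $V^{12}(x)=V^{12}(x_0)+O(c/\lambda)$.

Let $\Lambda\asymp\lambda$ be the refresh probability at $x_0$. By \eqref{eq:bounds}, $\Lambda V^{12}(x_0)=\one+O(pj)$. Inserting these estimates into \eqref{eq:decomp}, and using \eqref{eq:est} and \eqref{eq:small}, we obtain
\[
\cE(x)=\frac{mp}\Lambda\,\one+O\Big(\frac{pc}\lambda\Big)
\]
throughout the disc. The first term is constant. Cauchy's estimate therefore gives
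\[
\|\cE''(x_0)\|=O\Big(\frac p{\lambda c}\Big)=O(\sqrt\lambda)\,\frac p{\lambda^2}.
\]
For small $p$, this is dominated by $(V^{12})''(x_0)$. By \eqref{eq:nu}, $F$ is strictly convex in $x$ on $[\theta c,(1-\theta)c]$. It is also symmetric about $c/2$, so the optimal pair has $x=y$. \qed

\section{Proof of Lemma~\ref{lem:size}}\label{app:size}
Let $Z_j(s)=j\zeta(s/j)\in[s,Ms]$ and $\varphi_j=s/(2j)+pj$. Under the even split over $j$ eRRHs, the expected number of refreshing eRRHs is $pZ_j$. The expected number of refreshing pairs is at most $\binom M2(ps)^2$. Bonferroni's inequalities give $pZ_j(1-O(ps))\le\Lambda\le pZ_j$. Also $Z_j=Ms\big(1-ms/(2j)+O(s^2/j^2)\big)$ and $ps\le\varphi_j^2/2$. With Lemma~\ref{lem:bounds}, we get, for every $j$,
\begin{align}
1\le pZ_jF_j&\le1+O(pj)&&\text{if }pj\le1,\label{eq:coarse}\\
MpsF_j&=1+m\varphi_j+O(\varphi_j^2)&&\text{if }\varphi_j\le1.\label{eq:fine}
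\end{align}
By \eqref{eq:fine}, there is $c_1=c_1(M,\varepsilon)>0$ such that
\begin{equation}\label{eq:test}
\varphi_j\le c_1\ \text{ and }\ \varphi_j-\varphi_{j'}\ge\varepsilon^2\varphi_j/32\quad\Longrightarrow\quad F_{j'}<F_j .
\end{equation}
Now let $j$ be optimal, so that $pj=O(\sqrt p)$.

\noindent{\bf Step 1.} Suppose that $s<2(1-\varepsilon)pj(j-1)$. Then $j\ge2$, and $\varphi_j\le2pj\le c_1$ for small $p$. For $j'=\lceil(1-\varepsilon/2)(j-1)\rceil$,
\[
\varphi_j-\varphi_{j'}=(j-j')\,p\Big(1-\frac s{2pjj'}\Big)\ge\frac{\varepsilon j}4\cdot p\cdot\frac\varepsilon2\ge\frac{\varepsilon^2\varphi_j}{16}.
\]
By \eqref{eq:test}, this contradicts optimality.

\noindent{\bf Step 2.} Suppose that $j\le(1-\varepsilon)N$ and $s>2(1+\varepsilon)pj(j+1)$. Then $\varphi_j\le s/j$. The integer $j'=\lceil(1+\varepsilon/2)j\rceil$ is at most $\min\{N,\ 2j,\ (1+\varepsilon/2)(j+1)\}$, so
\[
\varphi_j-\varphi_{j'}=\frac s{2j}\cdot\frac{j'-j}{j'}\Big(1-\frac{2pjj'}s\Big)\ge\frac s{2j}\cdot\frac\varepsilon4\cdot\frac\varepsilon4\ge\frac{\varepsilon^2\varphi_j}{32}.
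\]
If $\varphi_j\le c_1$, this again contradicts optimality. Otherwise $s/j\ge c_1$, so $(s,j)$ lies in a compact set determined by $M$ and $\varepsilon$. On that set, strict concavity of $\zeta$ keeps $Z_{j+1}/Z_j$ above a constant greater than $1$. For small $p$, \eqref{eq:coarse} then gives $F_{j+1}<F_j$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
Let $F^*(s,p)$ be the minimum of $F(\bx,p)$ subject to $\sum_nx_n=s$.

\noindent{\bf Step 1.} We show that all command rates are small. Averaging the rate pairs of two CPs $k$ and $l$ preserves feasibility. An optimal policy therefore satisfies
\begin{equation}\label{eq:avg}
F^*(b_k,r_k)+F^*(b_l,r_l)\le2F^*\Big(\frac{b_k+b_l}2,\frac{r_k+r_l}2\Big).
\end{equation}
By \eqref{eq:bounds}, $(b_k+b_l)(r_k+r_l)\le8Mb_lr_l$. Hence $r_k\le8Mr_l$ for all $l$, and $r_k\le8Mp_0$. For small $p_0$, Lemmas~\ref{lem:uniform} and~\ref{lem:size} apply to every CP.

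\noindent{\bf Step 2.} We show that the rates are nearly equal. By concavity of $\zeta$, every $\bx$ has $\Lambda\le p\sum_n\zeta(x_n)\le pZ_N(s)$. For $j=\min\{N,\lceil p^{-1/2}\rceil\}$, we have $Z_j\ge(1-O(\sqrt p))Z_N$. So \eqref{eq:bounds} and \eqref{eq:coarse} give
\[
1\le pZ_N(s)F^*(s,p)\le1+O(\sqrt p).
\]
Insert this into \eqref{eq:avg}. The arithmetic--geometric mean inequality and the concavity of $Z_N$ yield
\[
\frac{r_k+r_l}{2\sqrt{r_kr_l}}\cdot\frac{Z_N(b_k)+Z_N(b_l)}{2\sqrt{Z_N(b_k)Z_N(b_l)}}\le1+O(\sqrt{p_0}).
\]
Both factors are at least $1$. Hence $r_k/r_l$ and $Z_N(b_k)/Z_N(b_l)$ tend to $1$ as $p_0\to0$, uniformly in $N$, $K$, $b$ and $r$. Since $N\ge2$, we have $Z_N'\ge M2^{-m}$. Together with $Z_N(s)\le Ms$, this shows that $b_k/b_l\to1$ uniformly as well. Part (i) now follows from Lemma~\ref{lem:uniform}, and part (ii) from Lemma~\ref{lem:size} applied with $\varepsilon/3$.

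\noindent{\bf Step 3.} We prove (iii). Let $p=r/K$, and apply Lemma~\ref{lem:size} with $\varepsilon=1/10$. For two eRRHs, $j=1$ is optimal at $s=w_M(p)$, so $w_M(p)\le4.4p$. For any $N$, an optimal $j\ge3$ requires $s\ge10.8p$. Thus $F^*(s,p)=\min\{F_1,F_2\}(s,p)$ for $s$ near $w_M(p)$. The construction in the proof of Theorem~\ref{thm:two}(iii) therefore beats every equal-rate policy for $b$ near $Kw_M(p)$. \qed

\end{document}
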